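\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lh}{\mathcal{L}_{\rm ham}}
\newcommand{\LFD}{\mathcal{L}_{\rm FD}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vp}{\varphi}
\newcommand{\n}{\nabla}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{How much can a kinetic energy gain?\\
The variance of Langevin dynamics per unit distance travelled}
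\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the choice of the kinetic energy can reduce the asymptotic variance of Langevin dynamics, when the length of a simulation is measured by the distance the particles travel. For observables of the positions which are correlated with the potential energy, we bound the product of the variance and the mean speed from below, uniformly in the friction and over a large class of kinetic energies. This class contains the convex kinetic energies, and the sums of one-dimensional or radially nondecreasing terms, convex or not. For one-dimensional terms the constant is optimal. For the mean potential energy of a standard Gaussian target, in any dimension, no kinetic energy in the class beats the quadratic one by more than a factor~$4$. We next find the order of the variance of adaptively restrained dynamics, uniformly in the friction and in large restraining thresholds, for convex transition profiles of fixed shape and generic periodic potentials in dimension at least two. In this setting, the loss in variance caused by freezing particles has the same order as the saving in updates.
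\end{abstract}

\section{Introduction}

Equilibrium properties of a molecular system are averages with respect to the Boltzmann--Gibbs measure, and they are commonly computed as time averages along Langevin dynamics. Let $q\in\mathcal D^d$ be the positions, with $\mathcal D=\R$ or $\mathcal D=\T=\R/\mathbb Z$, and let $p\in\R^d$ be the momenta. For a potential energy $V$, a kinetic energy $U$ and a friction $\gamma>0$, the dynamics is
\begin{equation}\label{eq:langevin}
\left\{\begin{aligned}
dq_t&=\n U(p_t)\,dt,\\
dp_t&=-\n V(q_t)\,dt-\gamma\n U(p_t)\,dt+\sqrt{2\gamma}\,dW_t.
\end{aligned}\right.
\end{equation}
The inverse temperature has been set to~$1$ by rescaling the energies and the time. The dynamics preserves $\mu=\nu\otimes\kappa$, where $\nu\propto \mathrm e^{-V}dq$ and $\kappa\propto \mathrm e^{-U}dp$ are probability measures. The statistical error on the time average of an observable $\vp(q)$ is measured by its asymptotic variance~$\sigma_\vp^2$.

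Since $\nu$ does not depend on $U$, the kinetic energy is a free parameter. Stoltz and Trstanova~\cite{ST} use this freedom in two ways. They try non-quadratic and non-convex energies to explore the configuration space faster. They also study the adaptively restrained (AR) energies of Artemova and Redon~\cite{AR}, which are constant near the origin, so that slow particles are frozen and their interactions need not be recomputed.

Kinetic energies cannot be ranked by $\sigma^2_\vp$ alone, since replacing $(U,\gamma)$ by $(U(\cdot/\alpha),\alpha\gamma)$ only changes the unit of time. Moreover, in AR dynamics a particle costs something only when it moves. This suggests measuring a simulation by the distance travelled. We therefore introduce the \emph{mean speed}
\begin{equation}\label{eq:speed}
s(U)=\sum_{k=1}^d\int_{\R^d}|\partial_{k}U|\,d\kappa,
\end{equation}
which is the expected $\ell^1$-length per unit time of a stationary trajectory. Our question is the following: \emph{how small can $s(U)\,\sigma_\vp^2$ be made by choosing $U$ and $\gamma$?}

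A positive lower bound is not automatic. Hamiltonian motion creates cancellations in time averages, and the variance of a component of the force tends to~$0$ with $\gamma$. Our results are as follows.
\begin{enumerate}[(i)]
\item Suppose that $U$ is a sum over blocks of momenta, each term being one-dimensional, radially nondecreasing, or convex. Under qualitative regularity and growth conditions, and for every friction,
\[
s(U)\,\sigma_\vp^2\geq\frac{2\Cov_\nu(\vp,V)^2}{c\sqrt\Lambda},
\]
where $\Lambda$ is the largest eigenvalue of the covariance matrix of the force and $c\leq\sqrt{2\pi}$ (Theorem~\ref{thm:main}). For one-dimensional blocks $c=1$, which is optimal. For $\vp=V$ and smooth, strongly log-concave targets, the gain over the quadratic kinetic energy is then bounded in terms of the condition number alone (Corollary~\ref{cor:gain}).
\item Consider AR dynamics with threshold $a$ and a convex transition profile of fixed shape and width $\ell\leq a$. For generic potentials on $\T^d$, $d\geq2$, and smooth observables with $\Cov_\nu(\vp,V)\neq0$,
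\[
\sigma_\vp^2\asymp\gamma+a+\frac{a\ell}{\gamma}
\]
uniformly in $(\gamma,a,\ell)$ (Theorem~\ref{thm:AR}). Since $s(U)\asymp1/a$, the bound in~(i) has the right order in the whole range $\ell\leq\gamma\leq a$.
\end{enumerate}

Let us place these results in the literature. Upper bounds on the variance for general kinetic energies follow from hypocoercive estimates~\cite{ST,BFLS,BS}, and the choice of $U$ in Hybrid Monte Carlo is studied in~\cite{LFR}. For the quadratic energy, two-sided estimates on relaxation times and variances are given in~\cite{EL2,YWZ}. The closest general obstruction is the bound of Eberle and L\"orler~\cite{EL1} for non-reversible lifts. It concerns the relaxation time, hence the worst function on phase space, and it normalizes the \emph{mean square} speed. For AR dynamics that normalization is too weak: it leaves room for an unbounded gain from freezing (see Remark~\ref{rmk:rms}). The variance of AR dynamics was expanded for small thresholds in~\cite{RST}, and its balance with the cost was studied numerically in~\cite{TR}. For large thresholds and fixed $\gamma$ and $\ell$, estimates through the norm of the inverse generator cannot give better than~$a^2$ (see Remark~\ref{rmk:gap}), whereas the order in~(ii) is~$a$.

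We start from the classical variational bounds for asymptotic variances~\cite{KLO}, which were used to bound correlation times in~\cite{DGS}. The form of~(i) recalls the kinetic uncertainty relation for jump processes~\cite{DB}, with the number of jumps replaced by a length. Our contribution lies in the test functions. For~(i) they come from a splitting of the kinetic energy which is controlled by the mean speed alone. For~(ii) they come from boundary layers in the momenta, together with a linear problem on finite grids of positions.

\medskip

The plan is as follows. Section~\ref{sec:main} proves the lower bound and shows that it is sharp. Section~\ref{sec:appli} contains the comparison with the quadratic kinetic energy and the analysis of AR dynamics. Technical lemmas are proved in Appendices~\ref{app:var} and~\ref{app:AR}.

\section{Variance per unit distance travelled}\label{sec:main}

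The following conditions are in force throughout. None of our constants depends on them.

\begin{assumption}\label{ass:UV}
The potential $V$ is smooth and not constant, and $U$ is of class $C^2$. Both functions tend to $+\infty$ at infinity (this is void for $V$ when $\mathcal D=\T$), and their gradients grow at most polynomially. The measures $\nu$ and $\kappa$ have moments of all orders, and $\Delta U-|\n U|^2$ is bounded from above.
\end{assumption}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\mu)$, and stars denote adjoints. For instance $\n_p^*F=-\operatorname{div}_pF+\n U\cdot F$. The generator of~\eqref{eq:langevin} is
\[
\cL=\Lh+\gamma\LFD,\qquad \Lh=\n U\cdot\n_q-\n V\cdot\n_p,\qquad \LFD=-\n_p^*\n_p.
\]
The total energy is a Lyapunov function for $\pm\Lh+\gamma\LFD$. The dynamics and its time reversal therefore do not explode, and they define mutually adjoint contraction semigroups on $L^2(\mu)$. The domains of their generators contain $C_c^\infty$.

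Observables $\vp\in L^2(\nu)$ depend on the positions only, and we subtract their mean without further mention. We set
\[
\sigma_\vp^2=\lim_{\lambda\downarrow0}\,2\left\langle\vp,(\lambda-\cL)^{-1}\vp\right\rangle.
\]
This equals the stationary limit of $t^{-1}\E[(\int_0^t\vp(q_r)\,dr)^2]$ whenever the latter exists, for instance under the hypotheses of~\cite[Section~2]{ST}. If the limit in $\lambda$ does not exist, our lower bounds hold for the lower limit and our upper bounds for the upper limit.

\subsection{A lower bound uniform in the kinetic energy}

\begin{assumption}\label{ass:blocks}
The momenta are grouped in blocks $p^{(1)},\dots,p^{(N)}$ of arbitrary dimensions, and $U(p)=\sum_iu_i(p^{(i)})$. Each $u_i$ is of one of the following types:
\begin{enumerate}[(a)]
\item an arbitrary function of one real variable;
\item a nondecreasing function of $|p^{(i)}|$;
\item a convex function.
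\end{enumerate}
These types carry the constants $1$, $\sqrt{\pi/2}$ and $\sqrt{2\pi}$ respectively, and $c$ denotes the largest constant which occurs.
\end{assumption}

A single block is allowed, so every convex $U$ is covered. Type~(a) includes double-well energies and the coordinatewise AR energy of~\cite{ST}. Type~(b) includes the original AR energy of~\cite{AR} with a monotone spline. Let $\Lambda>0$ be the largest eigenvalue of $\int\n V\otimes\n V\,d\nu$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:UV} and~\ref{ass:blocks} hold. Then, for any $\gamma>0$ and $\vp\in L^2(\nu)$,
\begin{equation}\label{eq:main}
s(U)\,\sigma_\vp^2\geq\frac{2\Cov_\nu(\vp,V)^2}{c\sqrt\Lambda}.
\end{equation}
\end{theorem}

Neither a Poincar\'e inequality nor hypoellipticity is needed. We do not know whether a bound of this form holds without Assumption~\ref{ass:blocks}.

The proof has two ingredients. The first is a version of the variational bounds of~\cite{KLO} for rough test functions, proved in Appendix~\ref{app:var}.

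\begin{lemma}\label{lem:var}
Let $g(q,p)$ be measurable with at most polynomial growth and $\n_pg\in L^2(\mu)$. Let $F\in L^2(\mu;\R^d)$. The equations below are meant in the sense of distributions.
\begin{enumerate}[(i)]
\item If $\Lh g=\n_p^*F$, then $\sigma_\vp^2\geq2\gamma\langle\vp,g\rangle^2/\|F+\gamma\n_pg\|^2$.
\item If $\vp+\Lh g=\n_p^*F$ and $\langle\vp,g\rangle=0$, then $\sigma_\vp^2\leq2\gamma^{-1}\|F+\gamma\n_pg\|^2$.
\end{enumerate}
\end{lemma}

The second ingredient is the main point. At any scale $\tau$, the kinetic energy splits into a regular part $\widetilde U$ and a remainder whose derivatives are small in a negative Sobolev norm.

\begin{proposition}\label{prop:split}
Under Assumptions~\ref{ass:UV} and~\ref{ass:blocks}, for any $\tau>0$ there are a locally Lipschitz function $\widetilde U$ of at most quadratic growth and vector fields $F_1,\dots,F_d\in L^2(\kappa;\R^d)$ such that
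\begin{equation}\label{eq:split}
\partial_k(U-\widetilde U)=\n_p^*F_k,\qquad
\|\n\widetilde U\|^2\leq\frac{c\,s(U)}{2\tau},\qquad
\sum_{k=1}^d\|F_k\|^2\leq\frac{c\,s(U)\,\tau}{2}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the modified energy $g=V+\widetilde U$. Then $\langle\vp,g\rangle=\Cov_\nu(\vp,V)$ and
\[
\Lh g=\n V\cdot\n(U-\widetilde U)=\n_p^*F,\qquad F(q,p)=\sum_k\partial_kV(q)\,F_k(p).
\]
Integrating first in $q$ gives $\|F\|^2\leq\Lambda\sum_k\|F_k\|^2$. It also gives $\langle F,\n\widetilde U\rangle=0$, because $\int\n V\,d\nu=0$. Hence
\[
\|F+\gamma\n_pg\|^2\leq\frac{c\,s(U)}2\left(\Lambda\tau+\frac{\gamma^2}\tau\right).
\]
For $\tau=\gamma/\sqrt\Lambda$, the right-hand side is $c\,s(U)\gamma\sqrt\Lambda$. We conclude by Lemma~\ref{lem:var}(i).
\end{proof}

\begin{remark}\label{rmk:rms}
For any $U$, one may take $\widetilde U=\theta U$ and $F_k=(1-\theta)e_k$, where $(e_k)$ is the canonical basis. Optimizing over $\theta$ gives the elementary bound
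\begin{equation}\label{eq:rms}
\sigma_\vp^2\geq2\Cov_\nu(\vp,V)^2\left(\frac{\gamma}{\|\n V\|^2}+\frac1{\gamma\|\n U\|^2}\right),
\end{equation}
which reflects the familiar overdamped and underdamped regimes. Its minimum over $\gamma$ is of order $1/\|\n U\|$. When particles move rarely but fast, this is much smaller than $1/s(U)$. For the AR energies of Section~\ref{sec:AR}, it is of order $\sqrt{a\ell}$, while~\eqref{eq:main} gives~$a$.
\end{remark}

\begin{remark}
Some condition on the observable is necessary. For $\vp=\partial_1V$, Lemma~\ref{lem:var}(ii) with $g=p_1$ and $F=0$ gives $\sigma_\vp^2\leq2\gamma$ for every $U$.
\end{remark}

\subsection{Splitting of the kinetic energy}

We now prove Proposition~\ref{prop:split}. The quantities in~\eqref{eq:split} are additive over blocks, so we may assume that there is a single block, of dimension $d$. Let $\rho$ be the density of $\kappa$, so that $s(U)=\sum_k\int|\partial_k\rho|$.

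\begin{proof}[Proof for types (a) and (b)]
We view $\rho$ as a superposition of indicator functions, and round off each of them. For $z>0$, the connected components of $\{\rho>z\}$ are bounded intervals in case~(a). In case~(b) this set is a centered ball, or is empty. Let $\delta_z(p)$ be the distance from $p$ to $\{\rho\leq z\}$, and set
\[
m(p)=\int_0^\infty\left(1-\mathrm e^{-\delta_z(p)/\tau}\right)dz,\qquad
\chi=1-\frac m\rho=\frac1\rho\int_0^{\rho}\mathrm e^{-\delta_z/\tau}\,dz.
\]
We used that $\delta_z(p)=0$ for $z\geq\rho(p)$. Each $\delta_z$ is $1$-Lipschitz, so $m$ is Lipschitz and $|\n m|\leq\rho\chi/\tau$.

The bounded field $-\n m/\rho$ is one-dimensional or radial. It is therefore the gradient of a Lipschitz function $\widetilde U$. With $F_k=\chi e_k$,
\[
\n_p^*F_k=-\rho^{-1}\partial_k(\rho-m)=\partial_k(U-\widetilde U),\qquad |\n\widetilde U|\leq\chi/\tau.
\]
For a ball or an interval $B$, it holds $\int_B\mathrm e^{-2\operatorname{dist}(p,\partial B)/\tau}dp\leq\tau|\partial B|/2$, where $|\partial B|=2$ for an interval. The Cauchy--Schwarz inequality and the coarea formula then give
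\[
\|\chi\|^2\leq\int_0^\infty\!\int_{\{\rho>z\}}\mathrm e^{-2\delta_z(p)/\tau}\,dp\,dz\leq\frac\tau2\int|\n\rho|.
\]
In case~(a), this is~\eqref{eq:split} with $c=1$.

In case~(b), we have $\sum_k\|F_k\|^2=d\|\chi\|^2$. Running the construction at the scale $\tau/\sqrt d$ gives~\eqref{eq:split} with $\sqrt d\int|\n\rho|$ in place of $c\,s(U)$. Let $G$ be a standard Gaussian vector and $\Theta=G/|G|$. By radial symmetry, $s(U)=d\,\E|\Theta_1|\int|\n\rho|$. Moreover $\sqrt{2/\pi}=\E|G|\,\E|\Theta_1|\leq\sqrt d\,\E|\Theta_1|$. Therefore $\sqrt d\int|\n\rho|\leq\sqrt{\pi/2}\,s(U)$.
\end{proof}

For a general convex $U$, the field $\n m/\rho$ is no longer a gradient. We obtain $\widetilde U$ instead from a noisy observation of the momentum. Conditioning on such an observation to gain uniform convexity is a standard device in stochastic localization~\cite{Eldan,KP}.

\begin{proof}[Proof for type (c)]
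Let $X\sim\kappa$ and $Y=X+\tau G$, with $G$ an independent standard Gaussian vector. Denote by $\mathrm e^{-\Phi}$ the density of $Y$, and by $\E_y$ and $\Cov_y$ the conditional expectation and covariance given $Y=y$. The conditional density of $X$ is proportional to $\exp(-U(x)-|x-y|^2/(2\tau^2))$. Since $U$ is convex, the Bakry--\'Emery criterion~\cite{BGL} gives $\Cov_y(\phi,\phi)\leq\tau^2\,\E_y|\n\phi|^2$. In other words, the symmetric form
\[
Q_y(\phi,\psi)=\E_y[\n\phi\cdot\n\psi]-\tau^{-2}\Cov_y(\phi,\psi)
\]
satisfies $0\leq Q_y(\phi,\phi)\leq\E_y|\n\phi|^2$. Differentiation under the integral sign gives
\[
\partial_{y_k}\E_y\phi=\tau^{-2}\Cov_y(\phi,x_k),\qquad \tau^2\partial_j\partial_k\Phi(y)=Q_y(x_j,x_k).
\]
In particular, $0\leq\n^2\Phi\leq\tau^{-2}\Id$. Define
\[
\widetilde U(x)=\E\,\Phi(x+\tau G),\qquad I_k=\E\left[(\partial_k\Phi(Y))^2\right]=\E\left[\partial_k^2\Phi(Y)\right].
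\]
The function $\widetilde U$ grows at most quadratically, and $\|\n\widetilde U\|^2\leq\sum_kI_k$ by Jensen's inequality. For $\phi\in C_c^\infty$, integrations by parts in $x$ and in $y$ yield
\[
\int\phi\,\partial_k(U-\widetilde U)\,d\kappa
=\E\,\partial_k\phi(X)-\E\left[(\E_Y\phi)\,\partial_k\Phi(Y)\right]
=\E\,Q_Y(\phi,x_k).
\]
By the Cauchy--Schwarz inequality for the nonnegative form $\E\,Q_Y$, this is at most $\tau\sqrt{I_k}\,\|\n\phi\|$ in absolute value. The Riesz theorem provides $F_k$ with $\partial_k(U-\widetilde U)=\n_p^*F_k$ and $\|F_k\|^2\leq\tau^2I_k$.

It remains to bound $I_k$. Let $w$ be the restriction of $\Phi$ to a line of direction $e_k$. It is convex and tends to $+\infty$ at both ends. Denoting its minimum by $w_0$, the bound $w''\leq\tau^{-2}$ implies $(w')^2\leq2\tau^{-2}(w-w_0)$. Using $w$ as the variable on both sides of the minimum,
\[
\int(w')^2\mathrm e^{-w}\leq\frac{\sqrt2}\tau\int|w'|\sqrt{w-w_0}\,\mathrm e^{-w}
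=\frac{\sqrt2}\tau\,\frac{\sqrt\pi}2\,2\mathrm e^{-w_0}
=\frac1\tau\sqrt{\frac\pi2}\int|w'|\,\mathrm e^{-w}.
\]
We integrate over all such lines. Since $\partial_k\mathrm e^{-\Phi}$ is the convolution of $\partial_k\rho$ with a probability density, we obtain $I_k\leq\tau^{-1}\sqrt{\pi/2}\int|\partial_k\rho|$. Summing over $k$ gives~\eqref{eq:split} with $c=\sqrt{2\pi}$.
\end{proof}

\subsection{Sharpness}

We first observe that symmetric convex product energies all reach the order $1/s(U)$ once the friction is tuned. The test function is the usual one in hypocoercivity, see for instance~\cite{BFLS}. We use the following classical fact: if $w$ is nonincreasing and log-concave on $[0,\infty)$ with $w(0)=1$, then
\begin{equation}\label{eq:moment}
\int_0^\infty x^2w(x)\,dx\leq2\left(\int_0^\infty w\right)^3.
\end{equation}
Indeed, $w$ lies first above and then below the function $\mathrm e^{-x/\ell}$ which has the same integral.

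\begin{proposition}\label{prop:upper}
Let $U(p)=\sum_ku(p_k)$ with $u$ even and convex. Let $\vp=\n_q^*\n_q\Psi$, where $\Psi$ is smooth with derivatives of at most polynomial growth. Then
\begin{equation}\label{eq:upper}
\sigma_\vp^2\leq2\gamma\|\n\Psi\|^2+\frac2\gamma\|p_1\|^2\|\n^2\Psi\|^2,
\qquad
\inf_{\gamma>0}s(U)\,\sigma_\vp^2\leq4\sqrt2\,d\,\|\n\Psi\|\,\|\n^2\Psi\|.
\end{equation}
\end{proposition}

On the torus, every smooth centered observable has this form.

\begin{proof}
For $g=p\cdot\n\Psi$, it holds $\vp+\Lh g=\n_p^*F$ with $F=(\n^2\Psi)p$. By parity, $\langle\vp,g\rangle=\langle F,\n_pg\rangle=0$. The first bound thus follows from Lemma~\ref{lem:var}(ii). If $\rho_1$ is the density of $p_1$, then $s(U)=2d\rho_1(0)$, and~\eqref{eq:moment} gives $\rho_1(0)\|p_1\|\leq1/\sqrt2$. Optimizing over $\gamma$ gives the second bound.
\end{proof}

\begin{proposition}\label{prop:sharp}
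For blocks of type~(a), the constant $c=1$ in~\eqref{eq:main} cannot be lowered, in any dimension.
\end{proposition}

\begin{proof}
By taking independent copies and summing the observables, it suffices to treat $d=1$. Let $\mathcal D=\R$, $\gamma=1$, and
\[
V(q)=\sqrt{\varepsilon^2+q^2},\qquad U(p)=a^3(|p|-a)_+^3,\qquad \vp=qV'-1.
\]
Then $\Lambda\leq1$ and $s(U)\leq1/a$, and an integration by parts gives $\Cov_\nu(\vp,V)=1$. Set $\eta(p)=(1-\mathrm e^{|p|-a})_+$ and $g=qp-\operatorname{sgn}(q)\,p\,\eta(p)$. Since $U'\eta=0$,
\[
\vp+\Lh g=\partial_p^*F,\qquad F=p\,(1-|V'|\eta).
\]
By parity and Lemma~\ref{lem:var}(ii), $\sigma_\vp^2\leq2\|F\|^2+2\|\partial_pg\|^2$. We let $\varepsilon\to0$ and then $a\to\infty$. The first squared norm tends to $\|p(1-\eta)\|^2=a/2+O(1)$. For the second one, $\|\partial_pg\|=\|p\eta'\|+O(1)$ and $\|p\eta'\|^2=a/2+O(1)$. Hence
\[
\limsup_{\varepsilon\to0}\ \sqrt\Lambda\,s(U)\,\sigma_\vp^2\leq2+O(a^{-1/2}).\qedhere
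\]
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Comparison with the standard kinetic energy}

Consider the computation of the mean potential energy. We define the \emph{gain} of $(U,\gamma)$ over $U_{\rm std}(p)=|p|^2/2$ as
\[
\mathcal G(U,\gamma)=\frac{\inf_{\gamma'>0}\,s(U_{\rm std})\,\sigma_V^2(U_{\rm std},\gamma')}{s(U)\,\sigma_V^2(U,\gamma)}.
\]

\begin{corollary}\label{cor:gain}
Let $\mathcal D=\R$, and suppose that Assumptions~\ref{ass:UV} and~\ref{ass:blocks} hold. For any $d\geq1$ and $\gamma>0$:
\begin{enumerate}[(i)]
\item If $V(q)=|q|^2/2$, then $\mathcal G\leq c\sqrt{8/\pi}$. The gain is thus less than $1.6$ for type~(a), at most $2$ for type~(b), and at most $4$ for type~(c).
\item If $m\,\Id\leq\n^2V\leq M\,\Id$ with $m>0$, then $\mathcal G\leq c\sqrt{8/\pi}\,\sqrt{M/m}\,(1+M/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $s(U_{\rm std})=d\sqrt{2/\pi}$. In case~(i), $\Lambda=1$ and $\Var_\nu(V)=d/2$, so the denominator is at least $d^2/(2c)$. Applying~\eqref{eq:upper} with $\Psi=|q|^2/4$ gives $\sigma_V^2(U_{\rm std},1)\leq d$.

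In case~(ii), $\Lambda\leq M$ because $\int\n V\otimes\n V\,d\nu=\int\n^2V\,d\nu$. For the standard dynamics, when $V$ is convex and $\nu$ has spectral gap at least $m$, it holds $\sigma_\vp^2\leq2(\gamma/m+1/\gamma)\Var_\nu(\vp)$; see~\cite[Theorem~2]{YWZ}. We use this at friction $\sqrt m$ and obtain
\[
\mathcal G\leq c\sqrt{8/\pi}\,\sqrt{M/m}\ \frac d{\Var_\nu(V)}.
\]
Place the origin at the minimum of $V$, and let $\psi=\n_q^*q=q\cdot\n V-d$. Then $\Cov_\nu(V,\psi)=d$ and $m\|q\|^2\leq d$. Consequently, $\|\psi\|^2=d+\langle q,(\n^2V)q\rangle\leq d(1+M/m)$. The Cauchy--Schwarz inequality gives $\Var_\nu(V)\geq d/(1+M/m)$.
\end{proof}

\subsection{Adaptively restrained Langevin dynamics}\label{sec:AR}

In this section $\mathcal D=\T$, and the kinetic energy is flat on a cube.

\begin{assumption}\label{ass:AR}
It holds $U(p)=\sum_ku(p_k)$, where $u$ is even, convex, and vanishes exactly on $[-a,a]$. The width $\ell=\int_a^\infty\mathrm e^{-u}$ satisfies $\ell\leq a$.
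\end{assumption}

Up to an additive constant, the energy $U_{\rm new}$ of~\cite{ST} has this form when the spline used for $u'$ is nondecreasing and the threshold is large. We record the shape of the transition through the number
\[
K=\ell\int_a^\infty(u')^2\,\mathrm e^{-u}\geq1.
\]
It is unchanged when the transition profile is translated or dilated. A coordinate moves during a fraction $\ell/(a+\ell)$ of the time, and
\begin{equation}\label{eq:ARspeed}
s(U)=\frac d{a+\ell},\qquad \|\n U\|^2=\frac{dK}{\ell(a+\ell)}.
\end{equation}

The upper bound on the variance requires the coordinates to interact. We express this through a rank condition on the grid $\Gamma=(n^{-1}\mathbb Z/\mathbb Z)^d$. A \emph{line} of direction $k$ is a set of $n$ points of $\Gamma$ which differ only in their $k$th coordinate. Let $\cM$ be the space of maps $M:\Gamma\to\R^{d\times d}$ such that, for each $k$, the $k$th column of $M$ is constant along the lines of direction $k$. We call a map $b:\Gamma\to\R^d$ \emph{rigid} if the only elements of $\cM$ satisfying
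\begin{equation}\label{eq:rigid}
M(x)b(x)\in\R\,b(x)\qquad\text{for all }x\in\Gamma
\end{equation}
are the constant multiples of the identity.

\begin{assumption}\label{ass:generic}
The critical points of $V$ are nondegenerate. Moreover, there is $n\geq1$ such that $x\mapsto\n V(q+x)$ is rigid for every $q\in\T^d$.
\end{assumption}

\begin{lemma}\label{lem:generic}
The potentials satisfying Assumption~\ref{ass:generic} form an open and dense subset of $C^\infty(\T^d)$.
\end{lemma}

The proof is given in Appendix~\ref{app:AR}.

\begin{theorem}\label{thm:AR}
Let $d\geq2$. Suppose that $V$ satisfies Assumption~\ref{ass:generic}, and let $\vp\in C^\infty(\T^d)$ with $\Cov_\nu(\vp,V)\neq0$. There is a constant $C$, depending only on $V$ and $\vp$, such that for any $U$ satisfying Assumptions~\ref{ass:UV} and~\ref{ass:AR} and any $\gamma>0$,
\[
\frac1C\left(\gamma+a+\frac{a\ell}{K\gamma}\right)\leq\sigma_\vp^2\leq C\left(\gamma+a+\frac{a\ell}\gamma\right).
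\]
The lower bound does not need Assumption~\ref{ass:generic}. The upper bound does not need the condition on the covariance.
\end{theorem}

The first and last terms correspond to the overdamped and underdamped regimes. The middle term is the time a force of order one needs to push a momentum across the flat region. It dominates for $\ell\leq\gamma\leq a$, and in this range the order of the variance does not depend on the friction.

\begin{remark}[Total speed-up]
As in~\cite{TR}, let us rate a simulation by its cost per unit time multiplied by the variance of the continuous dynamics. With a timestep $\Delta t$, the mean number of coordinate updates per unit time is $\ell\,s(U)/\Delta t$, and the mean length of an update is $\Delta t/\ell$. If this length stays bounded, Theorem~\ref{thm:main} bounds the total speed-up over all thresholds, splines and frictions. Conversely, fix $\gamma$, $\Delta t$ and the transition profile. Under the hypotheses of Theorem~\ref{thm:AR}, the product of cost and variance then stays between two positive constants as the frozen fraction tends to~$1$. These constants depend on $(V,\vp)$, so sizeable gains remain possible for a local observable in a large system.
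\end{remark}

\begin{remark}\label{rmk:gap}
The upper bound cannot be obtained from the norm of $\cL^{-1}$. Let $g=\phi(q)\zeta(p/a)$, where $\zeta$ is smooth, odd, and compactly supported in $(-1,1)^d$. Then
\[
\cL g=\phi\left(\gamma a^{-2}\Delta\zeta-a^{-1}\n V\cdot\n\zeta\right)(p/a).
\]
Concentrating $\phi$ at a critical point of $V$ shows that the norm of $\cL^{-1}$ on centered functions is at least of order $a^2/\gamma$.

Some hypothesis on $V$ is also needed. Suppose that $V$ does not depend on $q_1$, and let $\vp=\cos(2\pi q_1)$. Take $g=\vp\,\zeta(p_1/a)$, now with a nonzero $\zeta\geq0$ in $C_c^\infty(-1,1)$. Then $\Lh g=0$, and Lemma~\ref{lem:var}(i) shows that $\sigma_\vp^2$ is at least of order $a^2/\gamma$. More generally, our upper bound does not cover separable or translation-invariant potentials.
\end{remark}

To prove the upper bound, we solve the equation of Lemma~\ref{lem:var}(ii) inside the cube by a function $h(q)\cdot p$. This function must then be corrected near each face. Across a face $|p_k|=a$, only $q_k$ moves, which imposes a solvability condition along each line of direction $e_k$. The next lemma, proved in Appendix~\ref{app:AR}, shows that all these conditions can be met together. From now on, $b=\n V$.

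\begin{lemma}\label{lem:flux}
Suppose that Assumption~\ref{ass:generic} holds, and let $\vp$ be bounded and centered. There is a measurable field $h:\T^d\to\R^d$ such that $|b|\,|h|$ is bounded and, almost everywhere,
\[
b\cdot h=\vp,\qquad \int_0^1b_k\,h_j\,\mathrm e^{-V}dq_k=0\quad(1\leq j,k\leq d).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:AR}]
The lower bound follows from~\eqref{eq:main}, \eqref{eq:rms} and~\eqref{eq:ARspeed}. By~\eqref{eq:moment} and $\ell\leq a$,
\begin{equation}\label{eq:ARmoments}
\|p_1\|^2\leq8a^2,\qquad \int_a^\infty x^2\mathrm e^{-u(x)}dx\leq6a^2\ell.
\end{equation}
For $\gamma\geq a$, the upper bound therefore follows from~\eqref{eq:upper}. We assume below that $\gamma\leq a$, and $C$ denotes constants depending only on $V$ and $\vp$.

\medskip\noindent\emph{Step 1: the test function.}
For $\tau>0$, let $\eta_\tau(x)=\min(1,(a-|x|)_+/\tau)$, and write $\eta=\eta_\gamma$. With $\tau(q)=\gamma/|b(q)|$, define the cutoffs
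\[
N=\prod_i\eta(p_i),\qquad N_k=\prod_{i\neq k}\eta(p_i),\qquad \widetilde N=\prod_i\eta_{\tau(q)}(p_i).
\]
Let $h$ be given by Lemma~\ref{lem:flux}, and set
\[
G_{jk}=-\mathrm e^{V}\int_0^{q_k}b_kh_j\,\mathrm e^{-V}dq_k',\qquad \psi_{jk}=p_j\,(1-\eta(p_k))\,N_k.
\]
The function $G_{jk}$ is periodic by Lemma~\ref{lem:flux}. Both $G_{jk}$ and $\partial_{q_k}G_{jk}$ are bounded, and $\partial_{q_k}^*G_{jk}=b_kh_j$. We take $g=g_1+g_2$, where
\[
g_1=(h\cdot p)\,\widetilde N,\qquad g_2=\sum_{j,k}G_{jk}\,\psi_{jk}.
\]
The function $g_1$ is bounded, since $\widetilde N\leq a|b|/\gamma$. Moreover $g$ is odd in $p$, so that $\langle\vp,g\rangle=0$.

\medskip\noindent\emph{Step 2: the equation.}
Write $\Lh=\sum_iA_i$, with $A_ig=\partial_{q_i}(u'(p_i)g)-b_i\partial_{p_i}g$. If a function $f$ vanishes for $|p_i|\geq a$, then
\begin{equation}\label{eq:frozen}
A_if=-b_i\partial_{p_i}f=\partial_{p_i}^*(b_if),
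\end{equation}
and no regularity in $q_i$ is needed. This applies to $g_1$ for every $i$. With $F^{(1)}=(h\cdot p)(\widetilde N-N)\,b$, we get
\begin{equation}\label{eq:g1}
\Lh g_1=\n_p^*F^{(1)}-\vp N-\sum_{j,k}b_kh_j\,p_j\,\eta'(p_k)N_k.
\end{equation}
Identity~\eqref{eq:frozen} also applies to $G_{jk}\psi_{jk}$ for $i\neq k$. For $i=k$,
\[
A_k(G_{jk}\psi_{jk})=\partial_{p_k}^*\left(\psi_{jk}\,\partial_{q_k}G_{jk}\right)-b_kh_j\,\partial_{p_k}\psi_{jk}.
\]
With $F^{(2)}=\sum_{j,k}\psi_{jk}\big(\partial_{q_k}G_{jk}\,e_k+G_{jk}\sum_{i\neq k}b_ie_i\big)$, this gives
\begin{equation}\label{eq:g2}
\Lh g_2=\n_p^*F^{(2)}+\sum_{j,k}b_kh_j\,p_j\,\eta'(p_k)N_k-\sum_kb_kh_k(1-\eta(p_k))N_k.
\end{equation}
The terms containing $\eta'$ cancel in the sum of~\eqref{eq:g1} and~\eqref{eq:g2}. Since $\vp N=\sum_kb_kh_k\,\eta(p_k)N_k$, we are left with
\[
\Lh g=\n_p^*\left(F^{(1)}+F^{(2)}\right)-\sum_kb_kh_kN_k.
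\]
The mean $\theta=\int N_k\,d\kappa$ does not depend on $k$, and
\[
\theta=\left(\frac{2a-\gamma}{2(a+\ell)}\right)^{d-1}\geq4^{1-d},\qquad
\|N_k-\theta\|^2\leq\kappa(N_k\neq1)\leq\frac{d(\gamma+\ell)}a.
\]
A log-concave law on the line satisfies a Poincar\'e inequality with constant at most $12$ times its variance~\cite{Bobkov}. By~\eqref{eq:ARmoments} and tensorization, $\Var_\kappa(\phi)\leq96a^2\|\n\phi\|^2$. By duality, $N_k-\theta=\n_p^*R_k$ for some field $R_k(p)$ with $\|R_k\|^2\leq Ca(\gamma+\ell)$. Therefore
\begin{equation}\label{eq:ARequation}
\theta\vp+\Lh g=\n_p^*F,\qquad F=F^{(1)}+F^{(2)}-\sum_kb_kh_kR_k.
\end{equation}

\medskip\noindent\emph{Step 3: the estimates.}
We use repeatedly that $\kappa(a-\tau<|p_i|<a)\leq\min(\tau,a)/a$. Together with~\eqref{eq:ARmoments}, this gives $\|\psi_{jk}\|^2\leq Ca(\gamma+\ell)$ and $\|\n\psi_{jk}\|^2\leq Ca/\gamma$. Hence
\[
\gamma\|\n_pg_2\|^2+\frac1\gamma\big\|F-F^{(1)}\big\|^2\leq C\left(a+\frac{a\ell}\gamma\right).
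\]
Next, fix a noncritical point $q$ and write $\tau=\tau(q)$, so that $|h|\leq C\tau/\gamma$. Using $\widetilde N\leq\min(1,a/\tau)$,
\[
\gamma\int|\n_pg_1|^2d\kappa
\leq C\gamma|h|^2\int\left(\widetilde N^2+a^2|\n_p\widetilde N|^2\right)d\kappa
\leq C\gamma|h|^2\,\frac{a\min(\tau,a)}{\tau^2}\leq\frac{Ca}{|b|}.
\]
The field $F^{(1)}$ is bounded by $Ca$. It vanishes unless $a-\max(\tau,\gamma)<|p_i|<a$ for some $i$. Thus
\[
\frac1\gamma\int\big|F^{(1)}\big|^2d\kappa\leq\frac{Ca(\tau+\gamma)}\gamma=Ca\left(\frac1{|b|}+1\right).
\]
Finally, $1/|b|$ is integrable, since $d\geq2$ and the critical points are nondegenerate. We conclude by applying Lemma~\ref{lem:var}(ii) to~\eqref{eq:ARequation}, divided by $\theta$.
\end{proof}

\appendix

\section{Proof of the variational bounds}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We first check that any $v$ in the domain of $\cL$ satisfies
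\begin{equation}\label{eq:energy}
\gamma\|\n_pv\|^2\leq\langle-\cL v,v\rangle.
\end{equation}
The symmetric form $-\frac12(\langle\cL v,w\rangle+\langle v,\cL w\rangle)$ is nonnegative on this domain. It equals $-\gamma\langle v,\LFD w\rangle$ when $w\in C_c^\infty$. By the Cauchy--Schwarz inequality,
\[
\gamma\,\langle v,\LFD w\rangle^2\leq\langle-\cL v,v\rangle\,\|\n_pw\|^2.
\]
The operator $\LFD$ is essentially self-adjoint on $C_c^\infty$, being a weighted Laplacian on the complete space $\R^d$~\cite[Section~3.2]{BGL}. The inequality therefore extends to $w=\mathbf 1_{[0,R]}(-\LFD)v$. Letting $R\to\infty$ proves~\eqref{eq:energy}.

Now let $g$ and $F$ be as in the lemma, with $\Lh g=r+\n_p^*F$ for some $r\in L^2(\mu)$. We claim that
\begin{equation}\label{eq:weak}
\langle-\cL v,g\rangle=\langle v,r\rangle+\langle\n_pv,F+\gamma\n_pg\rangle.
\end{equation}
For $w\in C_c^\infty$, it holds $\langle-\cL v,w\rangle=\langle v,\Lh w\rangle+\gamma\langle\n_pv,\n_pw\rangle$. When $g$, $r$ and $F$ have compact supports, we apply this to mollifications of $g$. By Friedrichs' lemma, the commutator of the mollifier with the locally Lipschitz vector field $\Lh$, applied to $g$, tends to $0$ in $L^2$. This gives~\eqref{eq:weak}. In general, take smooth cutoffs $\chi_R\to1$ with $0\leq\chi_R\leq1$ and $|\n\chi_R|\leq C/R$, and note that
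\[
\Lh(\chi_Rg)=\chi_Rr+g\,\Lh\chi_R+F\cdot\n_p\chi_R+\n_p^*(\chi_RF).
\]
The terms containing derivatives of $\chi_R$ tend to $0$ in $L^2(\mu)$, by the growth and moment conditions. This proves the claim.

Finally, let $v=(\lambda-\cL)^{-1}\vp$ and $e_\lambda=\langle\vp,v\rangle$. By~\eqref{eq:energy}, $\lambda\|v\|^2+\gamma\|\n_pv\|^2\leq e_\lambda$. Then~\eqref{eq:weak} and the Cauchy--Schwarz inequality give
\[
\big(\langle\vp,g\rangle-\langle v,r\rangle\big)^2\leq e_\lambda\left(\lambda\|g\|^2+\gamma^{-1}\|F+\gamma\n_pg\|^2\right).
\]
In case~(i), $r=0$. In case~(ii), $r=-\vp$ and the left-hand side is $e_\lambda^2$. Both conclusions follow by letting $\lambda\to0$.
\end{proof}

\section{Technical results used for Theorem~\ref{thm:AR}}\label{app:AR}

We first rewrite rigidity as a surjectivity property. Let $\mathcal P$ be the orthogonal projection from the matrix-valued maps on $\Gamma$ onto $\cM$. It averages the $k$th column along the lines of direction $k$. For $b:\Gamma\to\R^d$ and a family $\omega=(\omega(x))_{x\in\Gamma}$ of antisymmetric matrices, let
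\[
T_b\,\omega=\mathcal P\left[(\omega b)\otimes b\right],\qquad\text{where }(y\otimes b)_{jk}=y_jb_k.
\]
The scalar product of $T_b\,\omega$ with $M\in\cM$ is $\sum_x(\omega b)(x)\cdot(Mb)(x)$. It vanishes for all $\omega$ if and only if~\eqref{eq:rigid} holds. Hence $T_b$ always takes values in
\[
\cM_0=\Big\{M\in\cM:\ \sum_{x\in\Gamma}\operatorname{Tr}M(x)=0\Big\},
\]
and it is onto $\cM_0$ if and only if $b$ is rigid.

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Write $T_q$ for the operator associated with $x\mapsto\n V(q+x)$. It is continuous in $q$ and onto $\cM_0$. Its right inverse $T_q^+=T_q^*(T_qT_q^*)^{-1}$ is therefore continuous, and bounded on the torus.

Let $J_k$ denote integration in $q_k$ with respect to the Lebesgue measure. Set $y=\mathrm e^{-V}\vp\,b/|b|^2$, with $y=0$ at the critical points. The functions $r_{jk}=J_k(y_jb_k)$ are bounded, and $r_{jk}$ does not depend on $q_k$. We cancel them by adding to $y$ a bounded field orthogonal to $b$.

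The function $\vartheta(q)=n^{-d}\sum_{x\in\Gamma}\operatorname{Tr}r(q+x)$ is invariant under translations by $\Gamma$. Its integral is $\int\vp\,\mathrm e^{-V}=0$. Thus $\vartheta=\sum_k\vartheta_k$, where $\vartheta_k=J_1\cdots J_{k-1}(1-J_k)\vartheta$ is bounded, is invariant under $\Gamma$, and satisfies $J_k\vartheta_k=0$. Put $\widetilde r_{jk}=r_{jk}-\delta_{jk}\vartheta_k$. Then $J_k\widetilde r_{jk}=r_{jk}$, and $\widetilde r(q+\cdot)\in\cM_0$ for every $q$.

Define a bounded measurable field $\omega$ of antisymmetric matrices on $\T^d$ by
\[
\omega(q+\cdot)=-T_q^+\,\widetilde r(q+\cdot),\qquad q\in[0,1/n)^d.
\]
By construction, for every $q\in\T^d$,
\[
\frac1n\sum_{i=0}^{n-1}\big[(\omega b)_j\,b_k\big]\Big(q+\frac in\,e_k\Big)=-\widetilde r_{jk}(q).
\]
Applying $J_k$ gives $J_k[(\omega b)_jb_k]=-r_{jk}$. Since $b\cdot\omega b=0$, the field $h=\mathrm e^{V}(y+\omega b)$ has the required properties.
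\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Morse functions form an open and dense set. For each $n$, the surjectivity of all the operators $T_q$ is an open condition on $V$, by compactness of the torus. It remains to prove that this condition is dense for one value of $n$. We fix $n>2d(2d+1)$.

\medskip\noindent\emph{Step 1: a combinatorial bound.}
For $S\subset\Gamma$, let $E_S$ be the space of those $M\in\cM$ which are scalar matrices at all points of $S$. Call a line \emph{heavy} if more than half of its points are in $S$, and \emph{light} otherwise. Let $B$ be the number of light lines. We claim that $\dim E_S\leq dB+1$.

Partition $S$ into classes, by the equivalence relation generated by lying on a common line. Two scalar matrices which share a column are equal, so any $M\in E_S$ is constant on each class.

Call a nonempty subset of $\Gamma$ \emph{thick} if it contains more than half of every line that meets it. Any two thick sets intersect. Indeed, each of them takes more than half of the possible values of the first coordinate. They therefore have nonempty slices at a common value. These slices are thick, and we conclude by induction on $d$.

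A class which meets no light line is thick. There is thus at most one such class. An element $M\in E_S$ is determined by its scalar value on this class, if it exists, and by the columns it carries along the light lines. These data fix its value on every class, hence its column along every heavy line. This proves the claim. In particular, $E_S=\R\,\Id$ when $B=0$.

\medskip\noindent\emph{Step 2: non-rigid maps have large codimension.}
Let $M\in\cM\setminus\R\,\Id$, and let $S$ be the exact set of points where $M$ is scalar. Then $B\geq1$. Each point lies on $d$ lines, so $|\Gamma\setminus S|\geq Bn/(2d)$. At each $x\notin S$, condition~\eqref{eq:rigid} confines $b(x)$ to a finite union of proper subspaces.

For a given $S$, the pairs $(M,b)$ of this kind form a semialgebraic set of dimension at most
\[
dB+1+dn^d-\frac{Bn}{2d}\leq dn^d-\left(\frac n{2d}-d-1\right)<dn^d-d.
\]
A projection of a semialgebraic set is semialgebraic, of no larger dimension, and is a finite union of submanifolds~\cite[Chapter~2]{BCR}. The set $\mathcal N\subset(\R^d)^\Gamma$ of non-rigid maps is therefore a finite union of submanifolds of codimension greater than $d$.

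\medskip\noindent\emph{Step 3: perturbation of the potential.}
Let $\mathcal T$ be the space of trigonometric polynomials of degree at most some large integer, chosen so that $P\mapsto(\n P(x))_{x\in\Gamma}$ is onto. Since $\mathcal T$ is invariant under translations, the map
\[
\T^d\times\mathcal T\ni(q,P)\longmapsto\big(\n(V+P)(q+x)\big)_{x\in\Gamma}
\]
is a submersion. The preimage of $\mathcal N$ is then a finite union of submanifolds of dimension less than $\dim\mathcal T$. Its projection on $\mathcal T$ has measure zero. Hence there are arbitrarily small $P\in\mathcal T$ such that $\n(V+P)(q+\cdot)$ is rigid for all $q$.
\end{proof}

\end{document}
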